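# Predictive Enforcement When Safe Spells Have Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che, Kim, and Mierendorff characterize optimal enforcement in a neighborhood whose hidden crime state follows a two-state Markov chain. Keeping crime exogenous and high-crime spells exponential, we extend their characterization to safe spells drawn from any distribution with a decreasing hazard rate and a finite mean. Beliefs are then infinite-dimensional in general. We show that, after each detection, some optimal policy compares the probability of the high-crime state with a cutoff that weakly falls over time. Until the next detection, this probability never rises, and enforcement that has stopped does not resume. The three regimes of the Markov model survive, and we give an equation for the long-run cutoff. Freezing the belief at the cutoff, however, is optimal only for exponential safe spells. Among distributions with a density and a finite mean, a decreasing hazard rate is also necessary for a monotone optimal belief at all crime rates and costs.

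Keywords: data-driven enforcement, restless bandit, hidden semi-Markov process, decreasing failure rate, cooperative system

## 1 Introduction

An agency that learns about crime only by patrolling must decide how long to keep watching a place where it finds nothing. Che, Kim, and Mierendorff (2023), henceforth CKM, answer this question for a neighborhood that moves between a high-crime state and a safe state as a Markov chain. Their main theorem shows that the optimal policy is a constant cutoff in the belief. Depending on the crime rate, enforcement after a detection eventually stops, stays at its maximum, or settles at the partial level that freezes the belief at the cutoff.

The Markov assumption says that a neighborhood that has been safe for ten years is as likely to relapse as one that became safe yesterday. It excludes recoveries that grow more secure with time, mixtures of fragile and lasting recoveries, and heavy tails. It is also what makes the belief a single number, so that the Bellman equation becomes an ordinary differential equation.

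In this paper, safe spells may have any distribution with a finite mean and a decreasing failure rate (DFR). High-crime spells remain exponential, and crime is exogenous. There is no further restriction on switching rates or discounting. The policymaker must now track how long the neighborhood may have been safe.

Our results are as follows. After a detection, some optimal policy follows a *declining* cutoff, and the probability of the high-crime state declines with it (Theorem 1). A patrol that has been withdrawn does not return. CKM's three regimes and their comparative statics extend to the whole DFR class.

Two predictions change. Belief freezing is optimal only in the exponential case, where we recover CKM's rule (Proposition 1). When the hazard rate tends to zero, permanent full enforcement disappears. In the remaining active regime, enforcement never stops but fades to zero between detections (Corollary 1).

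The DFR assumption is sharp. If some optimal policy has a monotone belief at every crime rate and cost, then safe spells are DFR. Outside the class, it can be optimal to pause and return (Proposition 2).

**Related Literature.** The model and the three-case classification are due to CKM, whose revised paper (Che, Kim, and Mierendorff, 2026) keeps the two-state chain in its main theorem. They build on Keller, Rady, and Cripps (2005). Keller and Rady (1999) study a switching state with Brownian signals.

Our problem is a restless bandit in the sense of Whittle (1988). Threshold results for two hidden states include Liu and Zhao (2010) and Liu, Weber, and Zhang (2021). For more states, Krishna, Meshram, and Kaza (2026) and Meshram, Krishna, and Kaza (2026) assume that activation reveals the state, and impose a quantitative condition on rewards, mixing, and discounting. Their thresholds cover all beliefs, whereas we describe the beliefs that follow a detection. Avrachenkov, Piunovskiy, and Zhang (2026) study thresholds in restart problems.

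The proof uses several known ideas. Brown (1980), Shanthikumar (1988), and Kijima (1992) establish monotonicity of *uncontrolled* DFR renewal processes, the last in the hazard-rate order that underlies our coordinates. Hartl (1987) proves that optimal paths are monotone in one dimension. We obtain monotonicity in many dimensions by combining the positivity of cooperative systems (Angeli and Sontag, 2003) with a device from elliptic equations: testing a second variation on the negative part of a derivative (see Dupaigne, 2011).

## 2 Preliminaries

### 2.1 Setup

The hidden state $\omega_t$ alternates between $H$ (high crime) and $L$ (safe), and spell lengths are independent. Spells in $H$ are exponential with rate $\rho>0$. Spells in $L$ have distribution $F$, with density $f$, survival function $\bar F$, and finite mean $\mu$. The stationary probability of $H$ is $\pi_0:=1/(1+\rho\mu)$.

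We call $F$ **DFR** if $\bar F$ is log-convex, so that the hazard rate $\eta=f/\bar F$ is nonincreasing. Write $\eta_\infty$ for its limit. Examples are mixtures of exponentials, Weibull and gamma laws with shape at most one, and Pareto (Lomax) laws. Every finite, irreducible, reversible hidden chain with a single crime state is covered, since its safe spells are mixtures of exponentials. CKM's model is the case $\eta\equiv\rho_L$.

Crimes arrive at rate $\lambda$ in $H$ and never in $L$. Our $\lambda$ is CKM's $\lambda x$. The policymaker (PM) chooses $y_t\in[0,1]$ at flow cost $cy_t$, where $0<c<\lambda$. A crime is detected and its unit harm averted with probability $y_t$. The PM observes only detections.

**PM's payoff.** She maximizes $\mathbb E\int_0^\infty e^{-rt}(\lambda 1_{\{\omega_t=H\}}-c)y_t\,dt$, where $r>0$. This is equivalent to minimizing harm plus cost. The myopic cutoff is $\hat p_M:=c/\lambda$.

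**Prediction.** A detection reveals $H$, and the process then regenerates. So let $t$ be the time since the last detection. A **plan** is a measurable function $y:[0,\infty)\to[0,1]$, followed until the next detection. Statements about plans hold up to null sets. Define

$$M(t):=\mathbb E\Big[e^{-\lambda\int_0^t y(s)1_{\{\omega_s=H\}}ds}\Big],\qquad u(t):=\mathbb E\Big[1_{\{\omega_t=H\}}e^{-\lambda\int_0^t y(s)1_{\{\omega_s=H\}}ds}\Big].\tag{1}$$

Thus $M$ is the probability of no detection, and $p:=u/M$ is the posterior probability of $H$. With $v:=M-u$ and $*$ denoting convolution,

$$\dot M=-\lambda yu,\qquad v=\rho\,u*\bar F.\tag{2}$$

### 2.2 Optimal plans

Let $V$ be the optimal value just after a detection, and let $K:=1+V$. By regeneration, $V$ is the supremum of

$$B(y):=\int_0^\infty e^{-rt}y(t)\big[\lambda Ku(t)-cM(t)\big]dt.\tag{3}$$

A maximizer of $B$, restarted at every detection, is an optimal strategy. We call it an **optimal plan**.

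For any plan, let $b(t):=B(y(t+\cdot))$ be the value of continuing it when $\omega_t=H$. The gain from a detection at $t$ is $\gamma(t):=K-b(t)$. Since $-c/r\le b\le V$, we have $1\le\gamma\le K+c/r$. For an optimal plan, $\gamma(0)=1$.

**Lemma 1.** *Let $F$ have a density and a finite mean.*

*(i) An optimal plan exists, and $1<K\le 1+(\lambda-c)/r$. The value $K$ is continuous in $(\lambda,c)$, nondecreasing in $\lambda$, and nonincreasing in $c$.*

*(ii) Every optimal plan satisfies*

$$y(t)=\begin{cases}1&\text{if }p(t)>q(t),\\0&\text{if }p(t)<q(t),\end{cases}\qquad q(t):=\hat p_M/\gamma(t).\tag{4}$$

*(iii) For every plan, $\gamma$ is Lipschitz and*

$$\dot\gamma=y(\lambda\gamma-c)+\rho(\ell-b)-rb,\qquad \ell(t):=\int_0^\infty e^{-rs}\big[f(s)b(t+s)-c\bar F(s)y(t+s)\big]ds.\tag{5}$$

*Proof.* See Appendix A. □

Condition (4) is only a first-order condition, and it leaves the shape of $q$ open. Our task is to determine how $q$ and $p$ move.

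## 3 Exogenous Crime

### 3.1 Optimal Predictive Enforcement

Let $\varphi(\theta):=\int_0^\infty e^{\theta s}\bar F(s)ds\in(0,\infty]$ and $\Psi:=1+\rho\varphi(-r)$. Note that $\Psi<1/\pi_0$. For $p\in(0,\pi_0)$ define

$$\theta(p):=\sup\{\theta\ge0:\rho p\,\varphi(\theta)\le1-p\},\qquad z(p):=\frac{\theta(p)}{\lambda p},\tag{6}$$

and set both to zero for $p\ge\pi_0$. They are continuous and nonincreasing. We will see that $z(p)$ is the enforcement level that sustains $p$ in the long run.

If $\eta_\infty>0$, then $z$ falls strictly from $\infty$ to $0$ on $(0,\pi_0]$, and we define $\pi_1$ by $z(\pi_1)=1$. If $\eta_\infty=0$, then $z\equiv0$, and we set $\pi_1:=0$. Finally, let

$$\Xi(p):=\frac1p+\frac{\theta(p)}{rp}\Big(\frac1{p\Psi}-1\Big).\tag{7}$$

This function falls continuously and strictly from $\infty$ to $1$ on $(0,1]$.

**Theorem 1.** *Suppose $F$ is DFR with a finite mean, and $\lambda>c$. There is an optimal plan $y^*$ with the following properties.*

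*(i) It has the form (4). The cutoff $q(t)$ is continuous and nonincreasing, with $q(0)=\hat p_M$. The posterior $p(t)$ is nonincreasing. Denote their limits by $\hat p$ and $p_\infty$.*

*(ii) There is $\bar T\in(0,\infty]$ such that $y^*>0$ before $\bar T$ and $y^*=0$ after it. Moreover, $\int_t^{t+1}|y^*(s)-z(p_\infty)|\,ds\to0$ as $t\to\infty$.*

*(iii) Let $\Lambda^+(c):=c\,[1+\rho\varphi(c)]\in(c/\pi_0,\infty]$. There is $\Lambda^-(c)\in(c,c/\pi_0)$ such that:*

*Case 1 (low crime rate). If $\lambda\le\Lambda^-(c)$, then $p_\infty=\pi_0\le\hat p<\hat p_M$. If $\lambda<\Lambda^-(c)$, then $\bar T<\infty$.*

*Case 2 (high crime rate). If $\lambda\ge\Lambda^+(c)$, then $y^*\equiv1$ and $q\equiv\hat p_M\le\pi_1=p_\infty$.*

*Case 3 (intermediate crime rate). If $\Lambda^-(c)<\lambda<\Lambda^+(c)$, then $\bar T=\infty$, $p_\infty=\hat p\in(\pi_1,\pi_0)$, and $\hat p<\hat p_M$.*

*(iv) In Cases 1 and 3, $\hat p$ is the unique solution of $\Xi(\hat p)=\lambda K/c$. Across all cases, $\hat p$ is continuous, decreasing in $\lambda$, and increasing in $c$. Both $\Lambda^-$ and $\Lambda^+$ are nondecreasing in $c$.*

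*Proof.* See Appendix B. □

Just after a detection the PM already believes the state is $H$, so another detection would teach her nothing, and her cutoff is the myopic one. As time passes, a detection becomes more informative, and the cutoff falls. This is not automatic: the composition of the safe state keeps changing, and the PM could in principle wait for the belief to recover and then return. The theorem shows that she gains nothing by doing so.

**Cases 1 and 2.** Below $\Lambda^-$, even a detection worth $K$ does not justify enforcement at the stationary belief, so enforcement ends. Above $\Lambda^+$, the posterior never drops below the myopic cutoff. The boundary $\Lambda^+$ depends on an exponential moment of the safe spell, and it is infinite whenever $c>\eta_\infty$.

**Case 3.** Here enforcement never stops, and the posterior and the cutoff converge to a common limit. The long-run intensity $z(\hat p)$ depends on the tail of $F$. The next result follows directly from (6) and Theorem 1.

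**Corollary 1.** *Under the assumptions of Theorem 1, if $\eta_\infty>0$, then $z(\hat p)\in(0,1)$ in Case 3. If $\eta_\infty=0$, Case 2 never occurs. For every $\lambda>\Lambda^-(c)$, the plan $y^*$ is then positive at all dates, $\int_t^{t+1}y^*\to0$, and $p(t)\downarrow\hat p_M/K<\pi_0$.*

The second alternative includes Pareto laws and Weibull laws with shape below one. A long silence then points to a very long safe spell, so a vanishing amount of patrol suffices to keep the belief below $\pi_0$.

**Remark 1 (Before the first detection).** Suppose the PM starts without data, from the stationary distribution. Then some optimal initial plan also satisfies part (i), except that $q(0)\le\hat p_M$. See Appendix B.3.

### 3.2 Comparison with the Markov Benchmark

With $\eta\equiv\rho_L$, our formulas give

$$z(p)=\frac{\rho_L(1-p)-\rho p}{\lambda p(1-p)},\qquad \Lambda^+(c)=\frac{c(\rho_L+\rho-c)}{\rho_L-c}\quad\text{for }c<\rho_L,$$

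as in CKM. Their rule is recovered along every history that follows a detection. Its freezing phase is special to this case.

**Proposition 1.** *Let $F$ be DFR with a finite mean.*

*(i) Suppose $F$ is exponential. In Cases 1 and 3, $y^*=1$ until $p$ reaches $\hat p$, which happens in finite time. Afterwards $y^*=0$ in Case 1 and $y^*=z(\hat p)$ in Case 3.*

*(ii) Suppose $F$ is not exponential. No optimal plan has a date $T$ and a belief $\bar p<1$ with $p>\bar p$ on $[0,T)$ and $p=q=\bar p$ on $[T,\infty)$.*

*Proof.* See Appendix C. □

By (4), interior enforcement requires $p=q$. So outside the exponential case it is never optimal to enforce fully down to some belief and then hold that belief forever with interior enforcement. In Case 3, the posterior under $y^*$ approaches $\hat p$ without reaching it.

The last result shows that the DFR assumption cannot be weakened in Theorem 1.

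**Proposition 2.** *Fix $r$ and $\rho$, and let $F$ have a density and a finite mean.*

*(i) An optimal plan with a nonincreasing posterior exists for all $\lambda>c>0$ if and only if $F$ is DFR.*

*(ii) Let $F$ be the sum of two independent exponentials with rate $\rho$, and let $c=\lambda/3$. For small $\lambda$, every optimal plan enforces fully, pauses, and later enforces fully again.*

*Proof.* See Appendix D. □

## 4 Conclusion

The three regimes of predictive enforcement require only that safety not become more fragile with age. The constant cutoff with a frozen belief requires memorylessness, and it gives way to a cutoff that declines with the time since the last detection.

We have not shown that the optimal plan is unique or that its intensity is monotone, and the equation for $\hat p$ involves the endogenous value $K$. Arbitrary initial beliefs, nonexponential high-crime spells, and endogenous crime are also left open.

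## A Proof of Lemma 1

We begin with a continuity property. Suppose $y_j\to y$ weak\* in $L^\infty$, $\lambda_j\to\lambda$, and $F_j\to F$ weakly. Couple the hidden processes so that all switching times converge almost surely. A fixed $t$ is almost surely not a switching time, and $\int_0^ty_j1_{\{\omega^j_s=H\}}\to\int_0^ty1_{\{\omega_s=H\}}$. By (1), $u_j\to u$ and $M_j\to M$ pointwise and boundedly. Consequently, $\int e^{-rt}y_ju_j$ and $\int e^{-rt}y_jM_j$ converge as well.

For (i), repeating a plan after each detection yields

$$\frac{\int_0^\infty e^{-rt}y(\lambda u-cM)\,dt}{1-\int_0^\infty e^{-rt}\lambda yu\,dt},$$

and $V$ is the supremum of this ratio. The denominator is at least $r/(\lambda+r)$, and the set of plans is weak\* compact. Existence and continuity follow.

A short burst of enforcement after a detection is profitable, so $V>0$. The flow payoff never exceeds $\lambda-c$, which gives the upper bound. Monotonicity in $c$ is clear. If $\lambda'>\lambda$, the plan $(\lambda/\lambda')y$ produces the same detections at a lower cost.

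For (ii), perturb a plan in a bounded direction $\delta y$. Differentiating (1) and using regeneration in state $H$ gives

$$\delta u(t)=-\lambda\int_0^t\delta y(s)u(s)u_s(t-s)\,ds,\qquad \delta M(t)=-\lambda\int_0^t\delta y(s)u(s)M_s(t-s)\,ds,$$

where $u_s$ and $M_s$ belong to the plan $y(s+\cdot)$. By Fubini's theorem, the derivative of $B$ is $\int e^{-rt}\delta y\,(\lambda\gamma u-cM)\,dt$. The set of plans is convex, so (4) follows.

For (iii), note that $\ell(t)$ is the value of the plan when a safe spell begins at $t$. Conditioning on the first detection or switch gives

$$b(t)=\int_t^\infty e^{-(r+\rho)(s-t)-\lambda\int_t^sy}\big[(\lambda K-c)y(s)+\rho\ell(s)\big]ds.$$

Differentiation yields (5). □

## B Proof of Theorem 1

We first prove monotonicity in a smooth finite-state problem and pass to the limit. We then derive the remaining claims from monotonicity. Throughout, $K$ is fixed at its value in the original problem.

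### B.1 A Smooth Finite-State Problem

Consider a chain on $\{0,\dots,n\}$, $n\ge2$, in which state $0$ is $H$. It moves from $k<n$ to $k+1$ at rate $\nu_k>0$, with $\nu_0=\rho$. It moves from $k\ge1$ to $0$ at rate $\eta_k$, where $\eta_1\ge\dots\ge\eta_n>0$. Call the law of its safe spells **staged**.

**Lemma 2.** *Every DFR law with a finite mean is a limit of staged laws, weakly and in mean.*

*Proof.* Replace $\eta(a)$ by $\eta^N(a):=\eta(\min\{\max\{a,1/N\},N\})$. The resulting survival functions converge to $\bar F$ and are dominated by a multiple of it.

For fixed $N$, take $\nu_k=\nu$ and $\eta_k=\eta^N(k/\nu)$ for $k\ge1$, with $n=\lceil N\nu\rceil$. The staged survival function is

$$\mathbb E\exp\Big(-\int_0^t\eta^N\big((1+Z_{\nu s})/\nu\big)ds\Big),$$

where $Z$ is a unit Poisson process. As $\nu\to\infty$, it converges to $\exp(-\int_0^t\eta^N)$ and is dominated by $e^{-\eta(N)t}$, where $\eta(N)>0$. A diagonal argument completes the proof. □

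Let $Q$ be the generator, $e_0$ the unit column vector of state $0$, and $E:=e_0e_0^\top$. Let the row vector $m$ give the probabilities of each state together with no detection. Then

$$\dot m=m(Q-\lambda yE),\qquad M=m\mathbf 1,\qquad p=m_0/M.$$

Take a finite horizon $T$, a strictly positive $m(0)$, and the cost

$$C(y):=cy+\varepsilon\big[y\log y+(1-y)\log(1-y)\big],\qquad 0<\varepsilon\log2<\frac{Kr^2}{\lambda+r}.$$

The smooth problem is to maximize

$$J(y):=\int_0^Te^{-rt}\big[\lambda Kym_0-C(y)M\big]dt.$$

A maximizer exists. Indeed, weak\* convergence of plans gives uniform convergence of $m$, so convexity of $C$ makes $J$ weak\* upper semicontinuous.

**Coordinates.** Define

$$S_k:=\sum_{j\ge k}m_j,\qquad \bar\eta_k:=\frac{\sum_{j\ge k}\eta_jm_j}{S_k}\ \ (k\ge1),\qquad x_k:=\log\frac{S_k}{S_{k+1}}\ \ (k<n).$$

Then $p=1-e^{-x_0}$. Also, $(\log S_k)^{\cdot}=\nu_{k-1}(e^{x_{k-1}}-1)-\bar\eta_k$ for $k\ge1$. Hence

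$$\begin{aligned}\dot x_0&=-\lambda yp-\rho(e^{x_0}-1)+\bar\eta_1,\\ \dot x_k&=\nu_{k-1}(e^{x_{k-1}}-1)-\nu_k(e^{x_k}-1)-(1-e^{-x_k})(\eta_k-\bar\eta_{k+1}),\quad 1\le k<n.\end{aligned}\tag{8}$$

We have $\bar\eta_k=(1-e^{-x_k})\eta_k+e^{-x_k}\bar\eta_{k+1}$ and $\eta_k\ge\bar\eta_{k+1}$. By backward induction, $\bar\eta_k$ is a nondecreasing function of $x_k,\dots,x_{n-1}$.

The Jacobian of (8) therefore has nonnegative off-diagonal entries. This is where DFR is used. We will rely on the standard fact that, for a continuous matrix $A(t)$ with nonnegative off-diagonal entries, the transition matrices of $\dot\xi=A(t)\xi$ are nonnegative and have a positive diagonal.

### B.2 Monotonicity of Optimal Paths

Given a plan $y$, let the column vector $w$ of continuation values solve

$$-\dot w=(Q-\lambda yE-r)w+\lambda Kye_0-C(y)\mathbf 1,\qquad w(T)=0,\tag{9}$$

and put $\gamma:=K-w_0$. The detection rate is at most $\lambda$, and $C\ge-\varepsilon\log2$. So $w_0\le K\lambda/(\lambda+r)+\varepsilon\log2/r$, which gives $\gamma>0$.

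**Lemma 3.** *Let $y$ maximize $J$. Then $y$ is smooth and interior. If $\dot x(0)\le0$ and $\dot x_0(0)<0$, then $\dot\gamma\ge0$ and $\dot x\le0$ on $[0,T]$.*

*Proof.* We proceed in five steps.

**Step 1: The first-order condition.** Let $\tilde y$ be another plan, with state $\tilde m$. Differentiating $e^{-rt}\tilde mw$ and integrating over $[0,T]$ gives

$$J(\tilde y)-J(y)=\int_0^Te^{-rt}\tilde M\big[\lambda\tilde p\gamma(\tilde y-y)-C(\tilde y)+C(y)\big]dt.\tag{10}$$

Let $y^\circ(t)$ maximize $\lambda p(t)\gamma(t)y'-C(y')$ over $y'\in[0,1]$. Take $\tilde y=(1-s)y+sy^\circ$ in (10), use the convexity of $C$, divide by $s$, and let $s\downarrow0$. This shows that $y=y^\circ$. Thus

$$C'(y)=\lambda p\gamma.\tag{11}$$

Since $(C')^{-1}$ is smooth with values in $(0,1)$, the pair $(m,w)$ solves a smooth differential equation. Hence $y$ is smooth and interior. Below, $C''$ means $C''(y(t))$.

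**Step 2: A positive operator.** Given a continuous function $a$, linearize the state equation along the optimum. Start from $\delta m(0)=0$ and use the feedback

$$\delta y=\frac{a+\lambda\gamma\,\delta p}{C''}.$$

Thus $a$ plays the role of a reduction in the cutoff. Since $\delta p=(1-p)\delta x_0$, the feedback changes only a diagonal entry of the Jacobian of (8). Therefore

$$\delta\dot x=A(t)\,\delta x-\frac{\lambda p}{C''}\,a\,e_0,\tag{12}$$

where $A(t)$ has nonnegative off-diagonal entries and $e_0$ is the unit vector of coordinate $x_0$.

Define the linear operator $\Phi a:=-\lambda\gamma\,\delta p$. If $a\ge0$, then $\delta x\le0$, so $\delta p\le0$ and $\Phi a\ge0$. In addition, $\delta M\le0$. This holds because $\log M=\log S_n+\sum_kx_k$ and $(\log S_n)^{\cdot}$ is an increasing function of $x_{n-1}$.

**Step 3: The second-order condition.** Introduce the inner product

$$\langle a,a'\rangle:=\int_0^Te^{-rt}\frac{M}{C''}\,aa'\,dt.$$

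Put $\tilde y=y+s\,\delta y$ in (10). By (11), the first-order term vanishes, and optimality gives

$$\int_0^Te^{-rt}M\big[C''\delta y^2-2\lambda\gamma\,\delta p\,\delta y\big]dt\ge0.$$

With $\delta y=(a-\Phi a)/C''$, the bracket equals $[a^2-(\Phi a)^2]/C''$. Hence

$$\|\Phi a\|\le\|a\|\quad\text{for every continuous }a.\tag{13}$$

**Step 4: Shifting time.** The state equation is autonomous, so $(\dot x,\dot y)$ solves its linearization. Differentiating (11) gives $C''\dot y=a_*+\lambda\gamma\dot p$, where $a_*:=\lambda p\dot\gamma$. Thus $\dot x$ solves (12) with input $a_*$ and initial value $\dot x(0)$.

Let $\dot\xi=A\xi$ with $\xi(0)=\dot x(0)$. Then $\xi\le0$ and $\xi_0<0$ on $[0,T]$. By linearity,

$$-\lambda\gamma\dot p=\Phi a_*+\zeta,\qquad \zeta:=-\lambda\gamma(1-p)\xi_0>0.\tag{14}$$

Next, differentiating (9) and using (11) gives

$$-\ddot w=(Q-\lambda yE-r)\dot w+\lambda\gamma\dot y\,(e_0-p\mathbf 1).$$

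The response to any $a$ satisfies $\delta\dot m=\delta m(Q-\lambda yE)-\lambda m_0\,\delta y\,e_0^\top$. Since $\delta m_0-p\,\delta M=M\delta p$ and $\dot w_0=-\dot\gamma$,

$$\frac{d}{dt}\big(e^{-rt}\delta m\,\dot w\big)=e^{-rt}M\big[a_*\delta y+\dot y\,\Phi a\big]=e^{-rt}\frac{M}{C''}\big[a_*a-(\Phi a_*+\zeta)\Phi a\big].$$

At the horizon, (9) gives

$$\delta m(T)\dot w(T)=-\lambda KyM\,\delta p-\big[\lambda Kpy-C(y)\big]\delta M.$$

The last bracket is nonnegative, because $\gamma(T)=K$, the choice $y(T)$ maximizes it, and $C(0)=0$. By Step 2, the whole expression is nonnegative when $a\ge0$. Integrating,

$$\langle a_*,a\rangle\ge\langle\Phi a_*+\zeta,\Phi a\rangle\quad\text{for every continuous }a\ge0.\tag{15}$$

**Step 5: The negative part.** Take $a:=\max\{-a_*,0\}$. Then $\langle a_*,a\rangle=-\|a\|^2$. Positivity of $\Phi$ gives $\Phi a\ge0$ and $\Phi a_*\ge-\Phi a$. By (15) and (13),

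$$\langle\zeta,\Phi a\rangle\le\|\Phi a\|^2-\|a\|^2\le0.$$

Since $\zeta>0$, this forces $\Phi a=0$, and then $a=0$. So $a_*\ge0$, which means $\dot\gamma\ge0$. Finally, $\dot x$ solves (12) with a nonnegative input and a nonpositive initial value. Hence $\dot x\le0$. □

### B.3 Passing to the Limit

**Lemma 4.** *If $F$ is DFR with a finite mean, some optimal plan has $p$ nonincreasing and $\gamma$ nondecreasing.*

*Proof.* In a staged chain, choose the initial state with

$$S_0=1,\qquad \frac{S_{k+1}}{S_k}=\frac{\kappa\nu_k}{k+1},\tag{16}$$

for small $\kappa>0$. Then $\nu_k(e^{x_k}-1)=(k+1)/\kappa-\nu_k$. By (8), $\dot x_k(0)=-1/\kappa+O(1)$ for every $k$, uniformly in $y$. So Lemma 3 applies for small $\kappa$.

Take staged laws $F_j\to F$, together with $T_j\to\infty$, $\varepsilon_j\to0$, and sufficiently small $\kappa_j\to0$. Let $y_j$ maximize $J_j$, and extend it by zero after $T_j$. Along a subsequence, $y_j\to y$ weak\*.

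The initial probability of $L$ is $\kappa_j\rho\to0$, and the entropy term is at most $\varepsilon_j\log2$ in absolute value. The continuity property in Appendix A gives $J_j(y_j)\to B(y)$. It also gives $J_j(\tilde y)\to B(\tilde y)$ for every fixed $\tilde y$. Thus $y$ is optimal.

The same property gives $p_j\to p$ pointwise. Applied to shifted plans, it gives $\gamma_j\to\gamma$ pointwise. Monotonicity passes to the limit. □

Together with Lemma 1, this proves part (i) of the theorem.

For Remark 1, start each staged chain from its stationary distribution. Then $\dot x_0(0)=-\lambda y(0)p(0)<0$, and the other coordinates of $\dot x(0)$ vanish, so Lemma 3 applies. By Lemma 2, the initial probabilities and the residual-life densities $\bar F_j/\mu_j$ converge. The proofs of Lemmas 4 and 1(ii) now apply unchanged.

### B.4 Long-Run Behavior

**Lemma 5.** *Suppose a plan's $\gamma$ is eventually nondecreasing, with limit $\gamma_\infty>\hat p_M\Psi$. Then $\int_t^{t+1}|y-\bar z|\to0$, where the constant $\bar z$ is determined by*

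$$\gamma_\infty=\frac{\Psi(rK+c\bar z)}{r\Psi+\lambda\bar z}.\tag{17}$$

*If $\gamma$ is constant on $[T,\infty)$, then $y=\bar z$ there.*

*Proof.* Rewrite (5) as

$$(\lambda\gamma-c)y(t)=\dot\gamma(t)+I(t)+\rho c\int_0^\infty e^{-rs}\bar F(s)y(t+s)\,ds,$$

where $I(t):=(r+\rho)b(t)-\rho\int_0^\infty e^{-rs}f(s)b(t+s)\,ds$. Then $I(t)\to r\Psi(K-\gamma_\infty)$. Put $\bar z:=r\Psi(K-\gamma_\infty)/(\lambda\gamma_\infty-c\Psi)$, which is (17).

Let $d:=\limsup_t\int_t^{t+1}|y-\bar z|$. Since $\int_t^{t+1}|\dot\gamma|\to0$, we obtain

$$(\lambda\gamma_\infty-c)\,d\le c(\Psi-1)\,d.$$

As $\lambda\gamma_\infty>c\Psi$, this implies $d=0$. If $\gamma$ is constant on $[T,\infty)$, the same inequality holds for the essential supremum of $|y-\bar z|$ on that interval. □

**Lemma 6.** *Let $y$ be optimal, with $p$ nonincreasing and $\gamma$ nondecreasing. Then part (ii) of Theorem 1 holds, $0<p_\infty\le\pi_0$, $\gamma_\infty\le K$, and (17) holds with $\bar z=z(p_\infty)$. Moreover:*

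*(a) if $\bar T<\infty$, then $p_\infty=\pi_0$ and $\gamma_\infty=K$;*

*(b) if $\bar T=\infty$, then $p_\infty\gamma_\infty\ge\hat p_M$.*

*Proof.* **Step 1: No pauses.** The function $b$ is nonincreasing, with $b(0)=V>0$. If $b(t)<0$, continuing from $t$ has negative value in every hidden state, so stopping would be better. Hence $b\ge0$ and $\gamma_\infty\le K$.

Let $\bar T:=\inf\{t:b(t)=0\}$. From $\bar T$ on, the plan is worth zero in $H$. In $L$, it is worth minus the expected cost of enforcement during the rest of the spell. Since $v(\bar T)>0$ and $\bar F>0$, optimality requires $y=0$ after $\bar T$.

Before $\bar T$, we have $\ell\le b$. So (5) and $\dot\gamma\ge0$ give $(\lambda K-c)y\ge rb>0$.

**Step 2: $\bar T<\infty$.** Here $M$ is eventually a positive constant. Dominated convergence in (2) gives $1-p_\infty=\rho\mu p_\infty$, so $p_\infty=\pi_0$. Also $\gamma_\infty=K$, and the claims hold with $\bar z=0$.

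**Step 3: $\bar T=\infty$.** Since $y>0$, (4) gives $p\gamma\ge\hat p_M$. This proves (b) and $p_\infty>0$.

Put $\beta(t):=\rho p(t)/(1-p(t))$ for $t>0$, so that $\rho u=\beta v$ and $\beta\downarrow\beta_\infty$. Let $\hat v(\theta):=\int_0^\infty e^{\theta t}v(t)\,dt$. By (2),

$$\hat v(\theta)<\infty\ \Longrightarrow\ \beta_\infty\varphi(\theta)\le1.\tag{18}$$

Conversely, suppose $\beta_\infty\varphi(\theta)<1$. Choose $t_0$ with $\beta(t_0)\varphi(\theta)<1$. For every $t_1$, (2) gives

$$\int_0^{t_1}e^{\theta t}v\,dt\le\varphi(\theta)\Big[\rho\int_0^{t_0}e^{\theta t}u\,dt+\beta(t_0)\int_0^{t_1}e^{\theta t}v\,dt\Big].$$

Hence $\hat v(\theta)<\infty$.

Letting $\theta\uparrow0$ in (18) yields $p_\infty\le\pi_0$. The two implications show that the abscissa of convergence of $\hat v$ is $\theta(p_\infty)$.

Now $\gamma_\infty\ge\hat p_M/\pi_0>\hat p_M\Psi$, so Lemma 5 applies. By (2), $t^{-1}\log M(t)\to-\lambda\bar zp_\infty$. Since $v/M\to1-p_\infty>0$, the abscissa also equals $\lambda\bar zp_\infty$. Thus $\bar z=z(p_\infty)$. □

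### B.5 The Three Cases

By Lemma 1, $\lambda K/c$ is continuous, strictly increasing in $\lambda$, and strictly decreasing in $c$. It tends to $1$ as $\lambda\downarrow c$, and it exceeds $1/\pi_0$ at $\lambda=c/\pi_0$. Define $\Lambda^-(c)\in(c,c/\pi_0)$ by $\lambda K/c=1/\pi_0$. It is increasing in $c$.

By (6),

$$\hat p_M\le\pi_1\iff\theta(\hat p_M)\ge c\iff\lambda\ge\Lambda^+(c).$$

Clearly $\Lambda^+$ is nondecreasing and exceeds $c(1+\rho\mu)=c/\pi_0$.

Take the plan from Lemma 4. Since $z(p_\infty)\le1$, we have $p(t)\ge p_\infty\ge\pi_1$ for all $t$.

**Case 1.** Here $\pi_0K\le\hat p_M$. If $\bar T=\infty$, Lemma 6 gives

$$\hat p_M\le p_\infty\gamma_\infty\le\pi_0K\le\hat p_M.$$

So $\bar T=\infty$ is possible only at $\lambda=\Lambda^-(c)$. In either event, $p_\infty=\pi_0$ and $\gamma_\infty=K$. Thus $\hat p=\hat p_M/K\in[\pi_0,\hat p_M)$ and $\Xi(\hat p)=\lambda K/c$.

**Case 2.** If $\hat p_M<\pi_1$, then $p>\hat p_M\ge q$ at all dates. So $y\equiv1$, $\gamma\equiv1$, and $p_\infty=\pi_1$.

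If $\hat p_M=\pi_1$, apply this conclusion to costs $c'<c$ and let $c'\uparrow c$. The plan $y\equiv1$ remains optimal by continuity. Its posterior does not depend on the cost, so it has all the required properties.

**Case 3.** Here $\pi_1<\hat p_M<\pi_0K$. If $\bar T$ were finite, then $p_\infty\gamma_\infty=\pi_0K>\hat p_M$, and (4) would give $y=1$ at late dates. So $\bar T=\infty$.

We claim that $z(p_\infty)<1$. Otherwise $p_\infty=\pi_1>0$. Let $V^1$ be the value of always enforcing fully. With $y\equiv1$, (2) gives $\int e^{-rt}u=1/(r\Psi+\lambda)$ and $\int e^{-rt}M=\Psi/(r\Psi+\lambda)$. Hence $V^1=(\lambda-c\Psi)/(r\Psi)$.

Under the optimal strategy, the posterior is always at least $\pi_1$. Integrating in calendar time,

$$V-V^1=\mathbb E\int_0^\infty e^{-rt}(1-y_t)(c-\lambda p_t)\,dt\le\frac{c-\lambda\pi_1}{r}.$$

Now (17) with $\bar z=1$ gives

$$\gamma_\infty-1=\frac{r\Psi(V-V^1)}{r\Psi+\lambda}<\Psi(\hat p_M-\pi_1)<\frac{\hat p_M-\pi_1}{\pi_1}.$$

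So $p_\infty\gamma_\infty<\hat p_M$, contradicting Lemma 6(b). This proves the claim, and therefore $p_\infty>\pi_1$.

If $p_\infty\gamma_\infty>\hat p_M$, then $y=1$ at late dates, contrary to the claim. Thus $p_\infty=\hat p_M/\gamma_\infty=\hat p$. Substituting into (17) gives $\Xi(\hat p)=\lambda K/c>\Xi(\pi_0)$, so $\hat p<\pi_0$.

Finally, suppose $\gamma_\infty=1$. Then $\gamma$ is constant, and Lemma 5 gives $y\equiv z(p_\infty)<1$. But $p(0)>q(0)$ requires $y=1$ near $t=0$. Hence $\gamma_\infty>1$ and $\hat p<\hat p_M$.

**Comparative statics.** We have $\hat p=\Xi^{-1}(\lambda K/c)$ when $\hat p_M>\pi_1$, and $\hat p=c/\lambda$ when $\hat p_M\le\pi_1$. Both expressions are continuous, decreasing in $\lambda$, and increasing in $c$.

They agree when $\hat p_M=\pi_1$, since (17) then holds with $\gamma_\infty=\bar z=1$ and $p_\infty=\hat p_M$. As $\pi_1$ is continuous in $\lambda$, part (iv) follows. □

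## C Proof of Proposition 1

**Part (i).** Let the hazard rate be the constant $\eta$, and put $G:=\lambda\gamma u-cM$. From (2) and (5),

$$\dot G=\lambda\big[\gamma\eta v-u\big(\rho(K-\ell)+rb\big)\big],$$

so $G$ is continuously differentiable.

At date $t$, the PM could switch to the plan $y(s+\cdot)$. Thus $s\mapsto u(t)b(s)+v(t)\ell(s)$ is maximized at $s=t$, and $u\dot b+v\dot\ell=0$ almost everywhere. Substitute (5) and $-\dot\ell=\eta(b-\ell)-r\ell-cy$, and use $yG=G^+$. This gives

$$G^++(\eta v-\rho u)(b-\ell)=r(ub+v\ell),\tag{19}$$

which holds at every $t$ by continuity.

In Cases 1 and 3, $z(p_\infty)<1$. So $G$ has a first zero $T_1<\infty$, with $y=1$ before it and $T_1\le\bar T$. If $T_1=\bar T$, then we are in Case 1 and $p(T_1)=\hat p_M/K=\hat p$.

If $T_1<\bar T$, then $G\ge0$ near $T_1$, so $G(T_1)=\dot G(T_1)=0$. Put $h:=\eta(1-p)-\rho p$ and $D:=b-\ell\ge0$. At $T_1$, (19) and $\dot G=0$ read

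$$\big[h+r(1-p)\big]D=rb,\qquad \gamma h=p(\rho D+rb).$$

As $b>0$, we get $h>0$. Thus $p<\pi_0$ and $\theta(p)=h/(1-p)$. Eliminating $D$ and using $\Psi=(r+\rho+\eta)/(r+\eta)$,

$$\frac b\gamma=\frac{\theta(p)}r\Big(\frac1{p\Psi}-1\Big).$$

Since $\gamma=\hat p_M/p$ and $K=\gamma+b$, this says $\Xi(p)=\lambda K/c$. So $p(T_1)=\hat p<\pi_0$, and we are in Case 3. The posterior stays at its limit $\hat p$ from then on, which requires $y=z(\hat p)$.

**Part (ii).** Suppose such a plan exists, and put $\beta:=\rho\bar p/(1-\bar p)$. Since $\rho u\ge\beta v$, the argument for (18) gives $\bar p\le\pi_0$. On $[T,\infty)$ we have $\gamma=\hat p_M/\bar p>\hat p_M\Psi$. By Lemma 5, $y$ is constant there. Hence $M$ and $v$ are log-linear on $[T,\infty)$.

Let $g:=\rho u-\beta v$, which is positive on $[0,T)$ and zero afterwards. By (2),

$$v=g*R,\qquad R:=\sum_{k\ge0}\beta^k\bar F^{*(k+1)}.$$

The function $R$ is log-convex. This is a continuous-time form of a theorem of de Bruijn and Erdős (1953), and it follows from (8) as we now show.

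For a staged law, $R$ is the mass $S_1$ of a population that starts in state $1$, leaves at the rates $\eta_k$, and receives entrants into state $1$ at rate $\beta S_1$. Its coordinates $x_1,\dots,x_{n-1}$ follow (8), with $\rho(e^{x_0}-1)$ replaced by $\beta$. Start it with $S_1=1$ and the ratios (16) for $k\ge1$. Then $\dot x(0)<0$, and $\dot x$ stays nonpositive because the system is autonomous and cooperative. So $\bar\eta_1$ is nonincreasing, and $\log S_1$, whose derivative is $\beta-\bar\eta_1$, is convex. Letting $\kappa\to0$ and then $F_j\to F$ proves the assertion, by dominated convergence in the series for $R$.

For $s>0$ and $t-s\ge T$, log-convexity and the Cauchy–Schwarz inequality give

$$v(t)\le\int_0^Tg(\sigma)\sqrt{R(t-s-\sigma)R(t+s-\sigma)}\,d\sigma\le\sqrt{v(t-s)v(t+s)}=v(t).$$

So equality holds throughout, and $R(\tau)^2=R(\tau-s)R(\tau+s)$ for all $\tau\ge s>0$. Since $R$ is continuous with $R(0)=1$, it equals $e^{-\theta t}$ for some $\theta$. Taking Laplace transforms in $R=\bar F+\beta R*\bar F$ yields $\bar F(t)=e^{-(\theta+\beta)t}$. This contradicts the assumption that $F$ is not exponential. □

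## D Proof of Proposition 2

**Part (i).** Sufficiency is Theorem 1. For necessity, fix $\lambda$ and $t_1>0$, and take $c<\lambda e^{-(\lambda+\rho)t_1}$. On $[0,t_1]$, every optimal plan has

$$p\ge u\ge e^{-(\lambda+\rho)t}>\hat p_M\ge q,$$

so $y=1$ there. If the posterior is nonincreasing, (2) shows that $M$ is log-convex on $[0,t_1]$. As $t_1$ is arbitrary, the no-detection probability $M_\lambda$ under $y\equiv1$ is log-convex on $[0,\infty)$.

Under $y\equiv1$, let $X$ be the time of the first detection or switch. It is exponential with rate $\lambda+\rho$. With probability $\lambda/(\lambda+\rho)$, the detection time $\tau$ equals $X$. Otherwise it equals $X+W+\tau'$, where $W\sim F$ and $\tau'$ is an independent copy of $\tau$. As $\lambda\to\infty$, both $X$ and $\tau'$ tend to zero in probability. For $t>0$, therefore,

$$\frac{\lambda+\rho}{\rho}M_\lambda(t)=\frac\lambda\rho e^{-(\lambda+\rho)t}+\Pr(X+W+\tau'>t)\longrightarrow\bar F(t).$$

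Thus $\bar F(t)^2\le\bar F(t-s)\bar F(t+s)$ for $0<s<t$. Since $\bar F$ is continuous with $\bar F(0)=1$, it is positive and log-convex.

**Part (ii).** The hidden process is a three-state cycle with equal rates. Starting from $H$, the probability of $H$ at time $t$ is

$$P(t)=\tfrac13+\tfrac23e^{-3\rho t/2}\cos\big(\sqrt3\rho t/2\big).$$

For $t_1:=2\pi/(\sqrt3\rho)$, we have $P(t_1)<1/3<P(2t_1)$.

By (1), every plan satisfies $e^{-\lambda t}P(t)\le p(t)\le e^{\lambda t}P(t)$. Also $1\le\gamma\le1+\lambda/r$. As $\lambda\to0$ with $c=\lambda/3$, it follows that $p\to P$ on bounded intervals and $q\to1/3$, uniformly over plans.

By (4), for small $\lambda$, every optimal plan has $y=1$ near $0$, $y=0$ near $t_1$, and $y=1$ near $2t_1$. □
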